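# A SHORT PROOF OF THE DENSITY OF PROPER EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Hausdorff locally convex space be ordered by a closed convex cone with a base. Fu proved that the proper efficient points of a compact set are dense in its efficient points, and that weak compactness suffices when the base is bounded. We obtain both theorems from one construction: a cone defined by finitely many inequalities, and the minimum of one linear functional. The Arrow–Barankin–Blackwell theorem for convex sets follows under the same hypotheses.

*2020 Mathematics Subject Classification.* Primary 90C29.
*Key words and phrases.* Proper efficiency, density, base of a cone, strictly positive functional.

In [1], Fu proved two density theorems for points that are properly efficient in the sense of Luc [2], and deduced a locally convex form of the theorem of Arrow, Barankin, and Blackwell [3]. The proof builds a net of cones around the ordering cone, applies an existence theorem for efficient points to each cone, and identifies the limit of the resulting points. This note proves the same theorems without those three steps. Compactness selects finitely many linear functionals, and minimizing their sum over a section of the set gives the required point.

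We begin with the definitions, which are those of [1].

Let $E$ be a real Hausdorff locally convex space with topological dual $E^*$. For a convex cone $K\subset E$ and a set $A\subset E$, the set $E(A,K)$ of *efficient points* consists of those $x\in A$ for which $(x-K)\cap A\subset x+K$, that is,

$$z\in K,\quad x-z\in A\quad\Longrightarrow\quad -z\in K.$$

Given a convex cone $C$, we call $x$ a *proper efficient point*, and write $x\in\operatorname{Prop}E(A,C)$, if $x\in E(A,K)$ for some closed convex cone $K\ne E$ with $C\setminus\{0\}\subset\operatorname{int}(K)$. As in [1], $K$ need not be pointed. Both notions commute with translations of $A$.

Beyond basic facts on compactness and seminorms, we use only the Hahn–Banach separation theorem [4, Theorem 3.4]. For a nonempty convex set $D\subset E$, it says the following.

(S1) If $D$ is closed and $y\notin D$, some $g\in E^*$ satisfies $\sup g(D)<g(y)$. In particular, closed convex sets are weakly closed.

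(S2) If $G$ is a nonempty open convex set disjoint from $D$, there are $h\in E^*$ and $\gamma\in\mathbb R$ with $h\le\gamma$ on $D$ and $h>\gamma$ on $G$.

A *base* of $C$ is a nonempty convex set $B$ with $0\notin\operatorname{cl}(B)$ and $C=\{tb:t\ge0,\ b\in B\}$. If $B$ is a base, then (S1) and a rescaling give $f\in E^*$ with

$$f\ge1\quad\text{on }B. \tag{1}$$

Hence $f>0$ on $C\setminus\{0\}$ and $C\cap(-C)=\{0\}$. Thus $0\in E(A,C)$ means exactly that $A\cap(-C)=\{0\}$.

The following lemma contains the whole construction. For compact sets only the case $p=0$ is needed.

**Lemma 1.** *Let $C\neq\{0\}$ be a closed convex cone, let $f\in E^*$, and let $p$ be a continuous seminorm with $f>p$ on $C\setminus\{0\}$. Let $A$ be weakly compact with $A\cap(-C)=\{0\}$, and let $F\subset A\setminus\{0\}$ be weakly compact. Then there is $x\in\operatorname{Prop}E(A,C)$ with*

$$x\notin F\quad\text{and}\quad p(x)\le -f(x).$$

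*Proof.* Let $y\in F$. Since $y$ is outside the closed convex cone $-C$, (S1) gives $g\in E^*$ with $g\ge0$ on $C$ and $g(y)>0$. For large $t>0$, the functional $f+tg$ is positive at $y$, and it still exceeds $p$ on $C\setminus\{0\}$. By weak compactness, there are finitely many such functionals $f_1,\dots,f_n$ for which the sets $\{f_i>0\}$ cover $F$ (take $n=0$ if $F$ is empty). Put $f_0=f$ and

$$K=\{z\in E:\ f_i(z)\ge p(z)\ \text{ for } i=0,\dots,n\}. \tag{2}$$

This is a closed convex cone, and $K\ne E$ because $f\ne0$. The finitely many inequalities in (2) are strict on $C\setminus\{0\}$, so $C\setminus\{0\}\subset\operatorname{int}(K)$.

The set $A\cap(-K)$ is weakly compact and contains $0$. Let $x$ minimize $f_0+\dots+f_n$ on it. From $-x\in K$ we get $p(x)\le-f(x)$ and $f_i(x)\le0$ for all $i$. In particular, $x\notin F$.

Suppose that $z\in K$ and $x-z\in A$. Then $x-z\in A\cap(-K)$, so minimality gives $\sum_i f_i(z)\le0$. But $f_i(z)\ge p(z)\ge0$ for every $i$. Hence $f_i(z)=p(z)=0$ for every $i$, and so $-z\in K$. Thus $x\in E(A,K)$, and $x$ is a proper efficient point. ∎

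**Theorem 1** ([1, Theorem 1]). *If $C$ is a closed convex cone with a base and $A\subset E$ is compact, then*

$$E(A,C)\subset\operatorname{cl}(\operatorname{Prop}E(A,C)).$$

*Proof.* Translate the given efficient point to $0$, and let $V$ be an open neighbourhood of $0$. The sets $A$ and $F=A\setminus V$ are compact, hence weakly compact. Lemma 1, with $f$ from (1) and $p=0$, gives a proper efficient point in $A\setminus F\subset V$. ∎

When the base is bounded, a different choice of $p$ and $F$ handles weakly compact sets. The closure is still taken in the original topology of $E$.

**Theorem 2** ([1, Theorem 2]). *If $C$ is a closed convex cone with a bounded base $B$ and $A\subset E$ is weakly compact, then*

$$E(A,C)\subset\operatorname{cl}(\operatorname{Prop}E(A,C)).$$

*Proof.* Translate the given efficient point to $0$. Let $V$ be a neighbourhood of $0$, and choose a continuous seminorm $p$ with $\{p<1\}\subset V$. Since $p$ is bounded on $B$, we can multiply the functional in (1) by a constant so that $f>p$ on $B$, and hence on $C\setminus\{0\}$. Apply Lemma 1 to the weakly compact set $F=\{a\in A:f(a)\le-1\}$. It gives a proper efficient point $x$ with $p(x)\le-f(x)<1$, so $x\in V$. ∎

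For convex sets, the usual separation argument, also used in [1], turns these results into statements about linear functionals. Write $C^\sharp$ for the set of $h\in E^*$ with $h>0$ on $C\setminus\{0\}$. Write $\operatorname{Ps}E(A,C)$ for the set of points of $A$ at which some $h\in C^\sharp$ attains its minimum over $A$.

**Theorem 3** (the Arrow–Barankin–Blackwell theorem, in the form of [1, Theorem 3]). *Let $C$ be a closed convex cone with a base $B$, and let $A\subset E$ be convex. Suppose that* (i) *$A$ is compact, or* (ii) *$A$ is weakly compact and $B$ is bounded. Then*

$$E(A,C)\subset\operatorname{cl}(\operatorname{Ps}E(A,C)).$$

*Proof.* By Theorems 1 and 2, it is enough to show that every $x\in\operatorname{Prop}E(A,C)$ lies in $\operatorname{Ps}E(A,C)$. Let $K$ be a cone as in the definition of proper efficiency of $x$. If $z\in(x-A)\cap\operatorname{int}(K)$, then $-z\in K$, so $0\in\operatorname{int}(K)+K\subset\operatorname{int}(K)$. This forces $K=E$, which is excluded. Thus $x-A$ misses $\operatorname{int}(K)$, and (S2) gives $h\in E^*$ and $\gamma\in\mathbb R$ with

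$$h(x-a)\le\gamma<h(c)\qquad(a\in A,\ c\in C\setminus\{0\}).$$

Taking $a=x$ gives $\gamma\ge0$. Replacing $c$ by $tc$ and letting $t\downarrow0$ gives $\gamma\le0$. Hence $h\in C^\sharp$ and $h(x)\le h(a)$ for all $a\in A$. ∎

## Concluding remarks

The idea of enlarging the ordering cone and choosing an efficient point in a section goes back at least to Henig [5]. Borwein and Zhuang [6] developed it in normed spaces with cones of the form $\operatorname{cl}(\operatorname{cone}(B+U))$, where $U$ is a small neighbourhood of $0$, and Fu [1] used these cones in locally convex spaces. The shortest earlier argument known to us is the sketch given by Daniilidis, De Bernardi, and Miglierina [7, Theorem 2.1] for convex sets in Banach spaces, which follows the same plan. A complete proof on that plan must show that the enlarged cones are proper, obtain an efficient point for each of them from an existence theorem, and prove that these points approach the given one. For Theorem 2 it must also pass from weak to strong convergence. With the cone (2), properness and the location of the point are read off from the defining inequalities, and existence reduces to the attainment of a minimum.

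The individual ingredients are classical. Minimizing a sum of criteria over a section is a standard way to find a Pareto point; see Benson [8]. Cones of the form $\{f\ge p\}$ are of Bishop–Phelps type. Their use in density theorems, and their link with bounded bases, go back to Jahn [9] and Petschke [10]. García-Castaño and Melguizo-Padial [11] use such cones to prove density for nonconvex weakly compact sets in normed spaces, under a cone separation hypothesis. In [12, Corollary 3.7] they use a finite subcover to separate a compact set from a closed cone in a normed space, by covering the set with narrow cones. What this note adds is the choice of the cone (2), which serves both to locate the point and to prove it efficient. We do not know of an earlier proof along these lines.

The construction also gives some extra information. In Theorem 1, $K$ is a finite intersection of half-spaces, so each approximating point is an ordinary Pareto point for finitely many criteria from $C^\sharp$. If $E$ is normed, one can instead arrange that $K$ is pointed. In Theorem 2, take $p$ to be a positive multiple of the norm. In Theorem 1, use the sublinear function $p=\operatorname{dist}(\cdot,C)$ in (2). In both cases $f(z)=p(z)=0$ forces $z=0$, which gives both the pointedness of $K$ and the efficiency of the minimizer.
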